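# The Optimal Dummy: Exact Noise of Locally Private Frequency Estimation with Learned Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

In a learned sketch under local differential privacy (LDP), a client whose item is predicted to be heavy sends a dummy. This removes hash collisions, but it leaves the privacy noise unchanged. We ask which dummy is best, and how much privacy noise a frequency model can remove. For every budget $\epsilon$ and every share $\theta$ of heavy records, we find in closed form the smallest variance of unbiased estimates of the light items on a large domain. A sketch with two layers attains it, and no interactive protocol does better. For every $\theta>0$ it is below the worst-case optimum of $4e^\epsilon/(e^\epsilon-1)^2$ per client. We also characterize the optimal error for an arbitrary distribution $p$ on $d$ items. Learning $p$ lowers the leading constant exactly when $d\|p\|_2^2>\coth^2(\epsilon/2)$. The gain is always less than a factor of four, and it approaches four on Zipf data with exponent above one as $\epsilon$ grows.

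## 1. Introduction

In locally private frequency estimation, each of $n$ clients randomizes an item from a domain of size $d$, and a server estimates how often each item occurs. When the server keeps the reports in a sketch, the error comes from hash collisions and from privacy noise.

Zhang, Lin and Yin [1] reduce the collisions by learning. Their protocol LDPLCM trains a frequency model on a sample of the clients. Each remaining client whose item is predicted to be heavy then sends a perturbed dummy vector. If the heavy items hold a share $\theta$ of the records, only $(1-\theta)n$ clients cause collisions. However, the noise term of the variance bound [1, Theorem 3] is $ne^{\epsilon/2}/(e^{\epsilon/2}-1)^2$ for every $\theta$. A client with nothing to report adds as much noise as any other. This raises our question: *what should such a client send, and how much of the privacy noise can a frequency model remove?*

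There are two challenges. The first is that the server cannot discard the dummies, because it must not be able to recognize them. Moreover, with $\lambda=e^\epsilon$, the best general protocols have a variance per client of about
$$V_0=\frac{4\lambda}{(\lambda-1)^2},$$
and this is optimal in the worst case [5, 8]. The second challenge is that an optimality proof must cover every use of the model, including protocols with many rounds and no dummies.

For the first challenge, we split the sketch into layers and let the choice of layer depend on the item, as far as privacy permits. The dummies gather in one layer, and the server gives that layer less weight. For the second challenge, we show that the likelihoods of any protocol define a layered sketch that is nearly as accurate.

Our contributions are as follows. Throughout, $\epsilon$ is fixed and $d$ is large.

- **The optimal dummy (Theorem 5).** Put $\alpha=\theta+(1-\theta)\lambda$, $\beta=\theta\lambda+1-\theta$ and $\theta^*=(3\lambda-1)/(\lambda^2-1)$. The optimal variance per client for the light items is
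$$
v(\theta)=\begin{cases}\dfrac{4\lambda(\sqrt{\lambda\alpha}+\sqrt\beta)^2}{(\lambda^2-1)^2},&\theta\le\theta^*,\\[3mm]
\dfrac{(\sqrt{\lambda+1}+\sqrt\alpha)^2}{(\lambda-1)^2},&\theta>\theta^*.\end{cases}\tag{1}
$$
- **Arbitrary distributions (Theorems 3 and 4).** We give a variational formula for the optimal constant $V(p)$. A two-phase protocol attains it without knowing $p$. The lower bound covers fully interactive protocols that know $p$.
- **When learning helps (Theorems 6 and 7).** We have $V(p)<V_0$ if and only if $d\|p\|_2^2>\coth^2(\epsilon/2)$. As $\epsilon\to\infty$, the ratio $V(p)/V_0$ tends to $\frac14\big(1+\sum_x\sqrt{p_x/d}\big)^2$, uniformly in $p$ and $d$.
- **The need for two phases (Theorem 8).** When $\|p\|_2$ is small, an unbiased one-round protocol gains essentially nothing, even if it knows $p$ up to relabeling.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the protocol. Section 5 proves its optimality and evaluates the constant. Section 6 concludes.

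## 2. Related Works

The Count-Mean Sketch [2] is the basis of LDPLCM and has the same noise term. Optimized local hashing [3], subset selection [4], projective geometry response [6] and the optimized Count-Mean Sketch [7] reach $V_0$ on large domains, up to the rounding of their parameters. Ye and Barg [5] prove that subset selection has the optimal asymptotic minimax constant. Pan [8] proves exact worst-case optimality among unbiased estimators for every $n$. These lower bounds come from the uniform distribution, and we determine when and by how much they can be beaten elsewhere.

Hsu et al. [9] use a heavy-hitter oracle to improve non-private sketches. Under LDP, two phases and dummy items appear in LDPMiner [10]. Prior knowledge is used for post-processing in [11], and a randomized response is adapted to earlier reports in [12]. None of these works identifies the smallest variance that a prediction allows.

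Three lines of work are closest to ours. Steinberger [13] attains efficiency in one-parameter models by a two-step procedure that maximizes Fisher information over private channels. Chen, Kairouz and Özgür [14] show that a two-round scheme under communication constraints has a rate governed by $(\sum_x\sqrt{p_x})^2$, which also appears in our Theorem 7. Yoon et al. [15] find the exact minimax constant for utility-optimized LDP, using mixtures of block designs and score-based linear estimators. Their information formula has the same shape as our (4). In their model a client with a non-sensitive item may reveal it, whereas our dummy clients keep full $\epsilon$-LDP.

We also borrow three tools. Two-valued likelihoods come from [16], arcs on a circle from the wheel mechanism [17], and Fisher information bounds for interactive protocols from [18]. To our knowledge, formula (1), the threshold and the large-$\epsilon$ limit are new.

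## 3. Preliminaries

### 3.1 Local Differential Privacy

Client $i$ holds $X_i\in[d]$, and $f(x)$ is the number of clients holding $x$. The server may query the clients in any order and any number of times. Each message depends on the sender's item, the sender's private coins and the transcript so far. The transcript $\tau$ includes the public coins, and we take it to be countably valued. Its law therefore factors as
$$\Pr[\tau\mid x_1,\dots,x_n]=\phi_0(\tau)\prod_i\phi_i(\tau,x_i).\tag{2}$$

**Definition 1.** A protocol is *$\epsilon$-LDP* if changing one item changes (2) by a factor of at most $\lambda=e^\epsilon$. It is *unbiased* if its estimates satisfy $\mathbb E\hat f(x)=f(x)$ for every dataset and every $x$.

When the items are drawn independently from $p$, we write
$$\mathrm{MSE}(p)=\frac1d\sum_x\mathbb E\big(\hat f(x)-f(x)\big)^2.$$
We assume $d\ge16$. The letter $C$ denotes constants that depend only on $\epsilon$.

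### 3.2 Sketches

A sketch has $k$ rows of $m$ counters. Row $j$ uses a public hash function $h_j:[d]\to\mathbb Z_m$. The functions are independent, and each has uniform, 3-wise independent values.

Our clients choose a cell with weights in $[1,\lambda]$. Let $B(a)=(a-1)(\lambda-a)$. If $Z\in[1,\lambda]$ has mean $a$, then
$$\operatorname{Var}Z=B(a)-\mathbb EB(Z)\le B(a),\qquad B(a)\le\frac{\min\{a^2,\lambda\}}{V_0}.\tag{3}$$
The first part is the Bhatia–Davis inequality. The second follows from $\max B=(\lambda-1)^2/4$ and $a^2/V_0-B(a)=\big(a(\lambda+1)-2\lambda\big)^2/(4\lambda)$.

## 4. Layered Learned Sketches (LLS) for Frequency Estimation

### 4.1 The Framework of LLS

**Definition 2.** A *design* $W$ has countably many layers $t$, with weights $\mu_t>0$ and levels $a_{t,x}\in[1,\lambda]$, such that $\sum_t\mu_ta_{t,x}=1$ for every $x$. For a distribution $p$, put
$$
A_t(p)=\sum_xp_xa_{t,x},\qquad I_x(W,p)=\sum_t\frac{\mu_tB(a_{t,x})}{A_t(p)},\tag{4}
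$$
$$V(W,p)=\frac1d\sum_x\frac1{I_x(W,p)},\qquad V(p)=\inf_WV(W,p).$$

A client holding $x$ will enter layer $t$ with probability $\mu_ta_{t,x}$. Thus $A_t(p)$ measures how crowded the layer is, and $B(a_{t,x})$ measures the signal of $x$ in it. Note that $A_t(p)\in[1,\lambda]$, $\sum_t\mu_tA_t(p)=1$ and $\sum_t\mu_t\le1$.

**Lemma 1.**

1. The *flat design*, which has one layer with all levels equal to $2\lambda/(\lambda+1)$, has $I_x=1/V_0$. Hence $V(p)\le V_0$.
2. A *mixture* of designs, formed by scaling their weights by convex coefficients and pooling their layers, is a design. Each $I_x$ is linear under mixing.
3. $A_t(p')\le(1+\lambda\|p-p'\|_1)A_t(p)$, and hence $V(p')\le(1+\lambda\|p-p'\|_1)V(p)$.
4. Given $W$, $p$ and $\eta>0$, some design $W'$ with at most $1+\epsilon/\eta$ layers has $I_x(W',p)\ge e^{-\eta}I_x(W,p)$ for all $x$.

*Proof.* Parts 1–3 follow directly from the definition. For part 4, group the layers by $\lfloor\ln A_t(p)/\eta\rfloor$. Replace each group by one layer that has the total weight and the weighted mean levels. By concavity, the sum of $\mu_tB(a_{t,x})$ over the group does not decrease. The new value of $A$ is at most $e^\eta$ times each old value in the group. ∎

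The protocol has an accuracy parameter $\eta$ and a model size $K\le d$. All its sketches use $m=\lceil\lambda/\eta^2\rceil$.

**Algorithm 1 (LLS).**

1. *Phase 1.* Each of the first $n_1=\lceil\eta n\rceil$ clients reports to its own one-row sketch, using the flat design and an independent hash function. Let $\hat f_1$ be the sum of the resulting estimates.
2. Keep the $K$ largest entries of $\hat f_1/n_1$ and set the others to zero. The model $g$ is a distribution nearest to this vector in $\ell_1$.
3. Choose $W'$ with at most $1+\epsilon/\eta$ layers and $V(W',g)\le e^{2\eta}V(g)$. Let $W$ be the mixture of $W'$ and the flat design with coefficients $1-\eta$ and $\eta$.
4. *Phase 2.* The other clients report to one sketch with design $W$ and $k=\lceil n/\eta\rceil$ fresh hash functions. Let $\hat f_2$ be its estimate.
5. Output $\hat f_1+\hat f_2$.

We next describe how a sketch with a given finite design is written and read.

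### 4.2 Client-side algorithm of LLS

The *pattern* of item $x$ in layer $t$ is the function on $\mathbb Z_m=\{0,\dots,m-1\}$ given by
$$\omega_{t,x}(c)=1+(\lambda-1)\min\Big\{1,\max\Big\{0,\ m\frac{a_{t,x}-1}{\lambda-1}-c\Big\}\Big\}.$$
It equals $\lambda$ on an arc and $1$ elsewhere, apart from at most one intermediate cell. Its mean is $a_{t,x}$. By (3), its variance $\sigma_{t,x}^2$ satisfies
$$B(a_{t,x})-\frac{\lambda}{mV_0}\le\sigma^2_{t,x}\le B(a_{t,x}).\tag{5}$$
If $a_{t,x}\in\{1,\lambda\}$, the pattern is constant, and we call $x$ a *dummy* in layer $t$.

**Algorithm 2 (client holding $x$).**

1. Choose layer $t$ with probability $\mu_ta_{t,x}$, and choose a uniform row $j$.
2. Choose cell $c$ with probability $\omega_{t,x}(c-h_j(x))/(ma_{t,x})$.
3. Send $(t,j,c)$.

**Example 1.** Let $\lambda=15$, $\theta=11/14$ and $m=9$. Layer 1 has weight $9/24$, light level $23/9$ and heavy level $1$. Layer 2 has weight $1/24$, light level $1$ and heavy level $15$. Every item is a dummy in layer 2, so that layer acts as a single symbol. In effect, light items are hashed to nine buckets, heavy items go to a tenth, and the bucket is reported by randomized response. A light item has $1/I_x=9/49$, while $V_0=15/49$.

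**Theorem 1.** LLS satisfies $\epsilon$-LDP, whatever model it learns.

*Proof.* Given the design and the hash functions, the report $(t,j,c)$ has probability $\mu_t\omega_{t,x}(c-h_j(x))/(km)$. Only the pattern depends on $x$, and it lies in $[1,\lambda]$. Each client reports once. ∎

### 4.3 Server-side algorithm of LLS

**Algorithm 3 (server with model $g$).**

1. Count the reports in a table $M[t,j,c]$.
2. To answer a query $x$, put
$$J_x=\sum_t\frac{\mu_t\sigma_{t,x}^2}{A_t(g)},\qquad \psi_x(t,j,c)=\frac{\omega_{t,x}(c-h_j(x))-a_{t,x}}{A_t(g)J_x}.$$
3. Return $\hat f(x)=\sum_{t,j,c}M[t,j,c]\,\psi_x(t,j,c)$.

The flat design needs no model, since its $A_t$ is constant. By (3) and (5),
$$I_x(W,g)-\frac\lambda{mV_0}\le J_x\le\frac\lambda{V_0}.\tag{6}$$

**Theorem 2.** For every dataset, every model $g$ and every $x$ with $J_x>0$, Algorithm 3 satisfies $\mathbb E\hat f(x)=f(x)$ and
$$\operatorname{Var}\hat f(x)\le\frac n{J_x^2}\sum_t\frac{\mu_t\sigma_{t,x}^2A_t(f/n)}{A_t(g)^2}+\frac{\lambda f(x)}{J_x}+\frac1k\sum_{y\ne x}f(y)^2\frac{J_y}{J_x}.\tag{7}$$

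*Proof.* We compute the contribution of one client in two cases.

(1) The client holds $x$. For all hash functions $h$,
$$\mathbb E[\psi_x\mid h]=\sum_t\frac{\mu_t\sigma^2_{t,x}}{A_t(g)J_x}=1,\qquad \mathbb E[\psi_x^2\mid h]\le\lambda\sum_t\frac{\mu_t\sigma_{t,x}^2}{A_t(g)^2J_x^2}\le\frac\lambda{J_x}.$$

(2) The client holds $y\ne x$. Since $h_j(y)-h_j(x)$ is uniform, $c-h_j(x)$ is uniform given $(t,j)$. Hence
$$\mathbb E\psi_x=0,\qquad\mathbb E\psi_x^2=\sum_t\frac{\mu_ta_{t,y}\sigma_{t,x}^2}{A_t(g)^2J_x^2}.$$

This proves unbiasedness. The reports are independent given $h$, so the first two terms of (7) bound $\mathbb E\operatorname{Var}(\hat f(x)\mid h)$.

For the remaining part of the variance, write
$$\mathbb E[\hat f(x)\mid h]=f(x)+\frac1k\sum_j\sum_{y\ne x}f(y)\,\Gamma_y\big(h_j(y)-h_j(x)\big),$$
where
$$\Gamma_y(\delta)=\frac1{J_x}\sum_t\frac{\mu_t}{A_t(g)}\cdot\frac1m\sum_c\big(\omega_{t,x}(c)-a_{t,x}\big)\big(\omega_{t,y}(c-\delta)-a_{t,y}\big).$$
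The terms indexed by $(j,y)$ have mean zero and are pairwise independent. Cauchy–Schwarz gives $\Gamma_y^2\le J_y/J_x$. This yields the third term. ∎

The first term of (7) is the privacy noise, and it equals $n/J_x$ when the model is correct. The third term comes from collisions. An item that is a dummy in every layer has $J_y=0$ and causes none.

**Theorem 3.** Let $d^{-1/2}\le\eta\le1/2$ and $\eta n\ge1$. Let $\mathrm{tail}_K(p)$ be the mass outside the $K$ largest entries of $p$. Then LLS is unbiased, and for every $p$,
$$\frac{\mathrm{MSE}(p)}n\le V(p)+C\Big(\eta+\mathrm{tail}_K(p)+K\sqrt{\frac{\ln d}{\eta n}}\Big).$$

*Proof.* By Theorem 2, each phase is unbiased for the counts of its own clients, given the data and the earlier reports. So LLS is unbiased, and the two mean squared errors add.

In phase 1, (6) gives $J_x\ge3/(4V_0)$. Thus $\hat f_1(x)$ is a sum of $n_1$ independent terms bounded by $C$, and this phase contributes at most $C\eta n$. By Hoeffding's inequality, $\Delta=\|\hat f_1/n_1-p\|_\infty$ has $\mathbb E\Delta\le C\sqrt{\ln d/n_1}$. The $K$ selected items miss at most $\mathrm{tail}_K(p)+2K\Delta$ of the mass. The truncated vector is therefore within $\mathrm{tail}_K(p)+3K\Delta$ of $p$, and
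$$\|g-p\|_1\le2\,\mathrm{tail}_K(p)+6K\Delta.$$

In phase 2, condition on $g$. We have $I_x(W,g)\ge\eta/V_0$, so (6) gives $J_x\ge(1-\eta)I_x(W,g)$. Consequently
$$\frac1{J_x}\le\frac{2V_0}\eta,\qquad\frac1d\sum_x\frac1{J_x}\le\frac{e^{2\eta}V(g)}{(1-\eta)^2}\le V(g)+C\eta.$$
Average (7) over $x$ and over the phase 2 data, and divide by $n$. The first term is linear in $f$, so by Lemma 1(3) it contributes at most $(1+\lambda\|p-g\|_1)(V(g)+C\eta)$. The second contributes at most $2\lambda V_0/(\eta d)\le C\eta$. The third contributes at most $Cn/k\le C\eta$. Finally, $V(g)\le V(p)+C\|p-g\|_1$. ∎

With $K=d$ and $\eta=d^{-1/2}$, the bound tends to $V(p)+Cd^{-1/2}$ as $n\to\infty$, uniformly in $p$.

## 5. Optimality Result

### 5.1 Settings

We compare LLS with every $\epsilon$-LDP protocol. Fix such a protocol and a distribution $p$. Let $Q$ be the law of the transcript, and let $Q_x^i$ be its law when $X_i$ is set to $x$. By privacy, all these laws have the same support. The *induced design* $W_p$ has layers $t=(i,\tau)$, with
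$$\mu_t=\frac1n\min_yQ_y^i(\tau),\qquad a_{t,x}=\frac{Q_x^i(\tau)}{\min_yQ^i_y(\tau)}.$$
Privacy gives $a_{t,x}\in[1,\lambda]$, and clearly $\sum_t\mu_ta_{t,x}=1$.

For any design and any set $G$ of items, let $\bar a_{t,G}$ be the mean level over $G$, and put
$$I_G(W,p)=\sum_t\frac{\mu_tB(\bar a_{t,G})}{A_t(p)}.$$

### 5.2 Accuracy

Lemma 2 bounds the information that a protocol provides about differences within a set of items.

**Lemma 2.** Let $|G|=b\ge2$. Put $L_x^i=Q_x^i/Q$ and $S_x=\sum_i\big(L_x^i-\frac1b\sum_{y\in G}L_y^i\big)$. Then
$$\sum_{x\in G}\mathbb ES_x^2\le nb\,I_G(W_p,p).\tag{8}$$
If the estimates of the items in $G$ are unbiased, then
$$\sum_{x\in G}\mathbb E\big(\hat f(x)-f(x)\big)^2\ge n\Big(\frac{(b-1)^2}{b\,I_G(W_p,p)}-p(G)\Big).\tag{9}$$

*Proof.* Let $i\ne i'$. By (2), $QL_x^iL_y^{i'}$ is the law of the transcript when $X_i=x$ and $X_{i'}=y$. So $\mathbb E[L_x^iL_y^{i'}]=1=\mathbb EL^i_x$. The $n$ summands of $S_x$ are therefore centered and uncorrelated. For $t=(i,\tau)$ we have $L^i_x(\tau)=a_{t,x}/A_t(p)$ and $Q(\tau)=n\mu_tA_t(p)$. Hence
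$$\mathbb ES_x^2=n\sum_t\frac{\mu_t(a_{t,x}-\bar a_{t,G})^2}{A_t(p)}.$$
Summing over $G$ and using (3) gives (8).

Unbiasedness gives $\mathbb E[\hat f(x)L_y^i]=\mathbf 1\{x=y\}+(n-1)p_x$. Thus $\mathbb E[\hat f(x)S_x]=n(1-1/b)$, and
$$\operatorname{Var}\hat f(x)\ge\frac{n^2(1-1/b)^2}{\mathbb ES_x^2}.$$
Here the variance includes the randomness of the data, so it equals $\mathbb E(\hat f(x)-f(x))^2+np_x(1-p_x)$. Now (9) follows from (8) and the convexity of $1/z$. ∎

Sort the items by decreasing $p_x$, and put $b=\lceil d^{1/4}\rceil$. Set aside the first $K_0$ items, where $\sqrt d\le K_0<\sqrt d+b$ and $b$ divides $d-K_0$. Cut the other items into consecutive *blocks* of size $b$. Lemma 3 shows that little is lost by working with these blocks.

**Lemma 3.** Every design $W$ satisfies
$$\frac1d\sum_{\text{blocks }G}\frac b{I_G(W,p)}\ge V(p)-Cd^{-1/4}.$$

*Proof.* Replace the levels in each block by their mean. This gives a design $\bar W$. The change in $A_t(p)$ has absolute value
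$$\Big|\sum_G\sum_{x\in G}\big(p_x-\min_Gp\big)(a_{t,x}-\bar a_{t,G})\Big|\le\lambda b\sum_G\big(\max_Gp-\min_Gp\big)\le\frac{\lambda b}{K_0}.$$
Put $\eta=d^{-1/4}$. Then $I_x(\bar W,p)\ge I_G(W,p)/(1+2\lambda\eta)$ for $x\in G$. Mix $\bar W$ with the flat design, giving the latter coefficient $\eta$. We obtain
$$V(p)\le\frac{1+2\lambda\eta}{1-\eta}\cdot\frac1d\sum_G\frac b{I_G(W,p)}+\frac{K_0V_0}{\eta d}.$$
The last term is at most $2\eta V_0$. Since $V(p)\le V_0$, the claim follows. ∎

**Theorem 4.** Let $p$ be any distribution. The $\epsilon$-LDP protocols below may be fully interactive and may depend on $p$.

1. For every $n$, every unbiased protocol has $\mathrm{MSE}(p)/n\ge V(p)-Cd^{-1/4}$.
2. For every $\rho>0$, every sequence of protocols, biased or not, has
$$\liminf_{n\to\infty}\ \sup_{\|p'-p\|_1\le\rho}\frac{\mathrm{MSE}(p')}n\ge V(p)-Cd^{-1/4}.$$

*Proof.* For part 1, sum (9) over the blocks and apply Lemma 3.

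For part 2, we may assume that all $p_x>0$, because $V$ is continuous. For each block, choose an orthonormal basis of the vectors supported on it with sum zero. Call all these vectors $e_l$. Draw $p'=p+\sum_lz_le_l$, where the $z_l$ are independent with density $\zeta^{-1}\cos^2(\pi z/2\zeta)$ on $[-\zeta,\zeta]$. Given $\rho'\le\rho$, choose $\zeta$ so small that $p'$ is always positive and within $\rho'$ of $p$.

The van Trees inequality [19] states that every estimate of $z_l$ has mean squared error at least $1/(F_l+\pi^2/\zeta^2)$, where $F_l$ is the prior mean of the Fisher information for $z_l$. Its regularity conditions hold because the transcript law is a finite mixture with positive weights polynomial in $p'$.

By (2), the score for $z_l$ is $\sum_xe_l(x)S_x$, with $S_x$ computed at $p'$. So (8) and Lemma 1(3) give
$$\sum_{l\text{ in block }G}F_l\le nb(1+\lambda\rho')\,\mathbb E\,I_G(W_{p'},p).$$
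Put $\gamma=\pi^2V_0/(n\zeta^2)$. The vectors $(I_G(W,p))_G$ form a bounded convex set in finite dimension, and this set contains the constant vector $1/V_0$. Hence there is one design $W$ such that, for all blocks $G$,
$$\sum_{l\text{ in block }G}\Big(F_l+\frac{\pi^2}{\zeta^2}\Big)\le nb(1+\lambda\rho'+\gamma)\,I_G(W,p).$$
Estimate $z_l$ by $\langle e_l,\hat f/n-p\rangle$. Convexity of $1/z$ and Lemma 3 give
$$\frac{\mathbb E\|\hat f-np'\|_2^2}{nd}\ge\frac{(1-1/b)^2}{1+\lambda\rho'+\gamma}\big(V(p)-Cd^{-1/4}\big).$$
Since $\mathbb E\|f-np'\|_2^2\le n$, replacing $np'$ by $f$ lowers the square root of the left side by at most $d^{-1/2}$. Let $n\to\infty$ and then $\rho'\to0$. ∎

Theorems 3 and 4 identify $V(p)$ as the optimal constant. We now evaluate it.

### 5.3 The impact of parameters

#### 5.3.1 The impact of $\theta$ on the accuracy

Lemma 4 solves the design problem when each layer has one light level $a_t$ and one heavy level $a'_t$.

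**Lemma 4.** Let $\theta\in[0,1]$. Over all $\mu_t>0$ and $a_t,a_t'\in[1,\lambda]$ with $\sum_t\mu_ta_t=\sum_t\mu_ta'_t=1$,
$$\max\sum_t\frac{\mu_tB(a_t)}{\theta a'_t+(1-\theta)a_t}=\frac1{v(\theta)}.$$
The maximum is attained by two layers, with $a'_1=1$ and $a'_2=\lambda$.

*Proof.* Write $v=v(\theta)$. Since $\alpha+\beta=\lambda+1$,
$$\theta\le\theta^*\iff(\lambda+1)\alpha\ge(\lambda-1)^2\iff4\lambda\alpha\ge(\lambda-1)^2\beta.\tag{10}$$
For each layer put
$$A=\theta a'+(1-\theta)a,\qquad\nu=\mu A,\qquad z=\frac{a-a'}A,\qquad F=\frac{B(a)}{A^2}.$$
The constraints are equivalent to $\sum\nu=1$ and $\sum\nu z=0$, and the objective is $\sum\nu F$. The upper bound therefore follows once we show
$$F\le\frac1v+\xi z,\qquad\text{where }\xi=\lambda-1-2\sqrt{\alpha/v}.\tag{11}$$
After multiplication by $A$, this reads $B(a)/A\le A/v+\xi(a-a')$. The left side is convex in $a'$ and the right side is affine. So it suffices to treat $a'=1$ and $a'=\lambda$.

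(1) Let $a'=1$. As $a$ varies, $z$ ranges over $[0,(\lambda-1)/\alpha]$, and $F=z(\lambda-1-\alpha z)$. The slack in (11) is $(v^{-1/2}-\sqrt\alpha\,z)^2$. It vanishes at $z_1=(\alpha v)^{-1/2}$. This point is in the range, because both cases of (1) give $(\lambda-1)\sqrt v\ge\sqrt\alpha$.

(2) Let $a'=\lambda$. Now $w=-z$ ranges over $[0,(\lambda-1)/\beta]$, and $F=w(\lambda-1-\beta w)/\lambda$. The slack is
$$R(w)=\frac1v-\Big(\xi+\frac{\lambda-1}\lambda\Big)w+\frac\beta\lambda w^2.$$

If $\theta\le\theta^*$, formula (1) gives $\xi+(\lambda-1)/\lambda=2\sqrt{\beta/(\lambda v)}$. So $R(w)=(v^{-1/2}-\sqrt{\beta/\lambda}\,w)^2$, which vanishes at $w_2=\sqrt{\lambda/(\beta v)}$. The condition $w_2\le(\lambda-1)/\beta$ reduces to $(\lambda-1)\sqrt\beta\le2\sqrt{\lambda\alpha}$, which holds by (10).

If $\theta>\theta^*$, we use $\beta=(\sqrt{\lambda+1}+\sqrt\alpha)(\sqrt{\lambda+1}-\sqrt\alpha)$. Formula (1) then gives $\xi=\beta/((\lambda-1)v)$, and
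$$R(w)=\Big(1-\frac{\beta w}{\lambda-1}\Big)\Big(\frac1v-\frac{(\lambda-1)w}\lambda\Big).$$
The first factor is nonnegative and vanishes at $w_2=(\lambda-1)/\beta$. The second is nonnegative on the whole range if $(\lambda-1)^2v\le\lambda\beta$. This reduces to $\sqrt{\lambda+1}+\sqrt\alpha\le\lambda(\sqrt{\lambda+1}-\sqrt\alpha)$, that is, to $(\lambda+1)\alpha\le(\lambda-1)^2$. It holds by (10).

This proves (11). For equality, take one layer with $a'=1$ and $z=z_1$, and one with $a'=\lambda$ and $z=-w_2$. Give them $\nu_1=w_2/(z_1+w_2)$ and $\nu_2=z_1/(z_1+w_2)$. Both constraints hold, and (11) is tight in both layers. ∎

The flat design is feasible in Lemma 4, so $v(\theta)\le V_0$. For $\theta>0$ the inequality is strict. Indeed, at the flat level $a$ the function $B(a)/A$ is strictly convex in $a'$, so (11) is strict at the interior point $a'=a$.

**Theorem 5.** Let $H$ be a nonempty set of heavy items, and suppose that $\ell=d-|H|\ge2$.

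1. There is a two-layer design in which every heavy item is a dummy in both layers, with the following property. If $m>\lambda$, $g(H)=\theta$, and $\theta n$ records lie in $H$, then every $x\notin H$ has an unbiased estimate with
$$\operatorname{Var}\hat f(x)\le\frac{(n+\lambda f(x))\,v(\theta)}{1-\lambda/m}+\frac1k\sum_{y\notin H}f(y)^2.$$
2. Let $p(H)=\theta$, with $p$ uniform outside $H$. Every $\epsilon$-LDP protocol that is unbiased on the light items has
$$\frac1\ell\sum_{x\notin H}\mathbb E\big(\hat f(x)-f(x)\big)^2\ge n\Big(\big(1-\tfrac1\ell\big)^2v(\theta)-\tfrac1\ell\Big).$$

*Proof.* For part 1, use the two layers of Lemma 4. Heavy items have $J_y=0$. Light items share one value $J$, and $J\ge(1-\lambda/m)/v(\theta)$ by (6) and $v(\theta)\le V_0$. Also $A_t(f/n)=A_t(g)$. Now apply Theorem 2.

For part 2, let $G=[d]\setminus H$. In the induced design, $A_t(p)=\theta a_t'+(1-\theta)\bar a_{t,G}$, where $a'_t$ is the $p$-weighted mean level on $H$. If $\theta=0$, take $a'_t=\bar a_{t,G}$. Lemma 4 gives $I_G\le1/v(\theta)$, and (9) completes the proof. ∎

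If the true heavy share is $\theta'$, the estimate in part 1 remains unbiased, and the noise term of (7) grows by a factor of at most $1+\lambda|\theta-\theta'|$.

For $\theta>\theta^*$, the optimum has the form of Example 1. Layer 2 has light level $1$. In layer 1, the value $z_1$ gives each light item an arc covering a fraction $1/u$ of the row, where
$$u=1+\sqrt{\alpha(\lambda+1)}.$$
When $u$ is an integer, the protocol hashes light items to $u$ buckets, reserves one more bucket for heavy items, and applies randomized response.

Table 1 evaluates the noise terms. At $\epsilon=4$ and $\theta=0.5$, the main setting of [1], the optimal dummy lowers the noise term of LDPLCM by a factor of 3.2.

**Table 1.** Privacy noise per client, computed from the formulas. Collision terms are excluded.

| $\epsilon$ | LDPLCM, any $\theta$ | $V_0$ | $v(0.5)$ | $v(0.9)$ | $v(1)$ |
|---|---|---|---|---|---|
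| 1 | 3.92 | 3.68 | 3.47 | 3.04 | 2.90 |
| 2 | 0.921 | 0.724 | 0.599 | 0.427 | 0.372 |
| 4 | 0.181 | 0.0760 | 0.0564 | 0.0347 | 0.0249 |
| 7 | 0.0321 | 0.00365 | 0.00266 | 0.00159 | 0.00097 |

**Corollary 1.** For every $p$ and every nonempty $H$,
$$\frac{V_0}4<v(1)\le V(p)\le v(p(H))+C\sqrt{|H|/d}.$$
Suppose that $p$ is a Zipf law with fixed exponent $s>1$ and an unknown order of the items. If $d\to\infty$ and $n/\ln d\to\infty$, then LLS with suitable parameters has $\mathrm{MSE}(p)/n\to v(1)$.

*Proof.* The ratio $V_0/v(1)$ is $(\lambda+1)^2/(4\lambda)$ for $\lambda\le3$, and $4\lambda/(1+\sqrt{\lambda+1})^2$ otherwise. Both are below $4$. Lemma 4 with $\theta=1$, $a_t=a_{t,x}$ and $a'_t=A_t(p)$ gives $I_x\le1/v(1)$ for every design. For the upper bound, mix the two-layer design with the flat design, giving the latter coefficient $\sqrt{|H|/d}$. If this coefficient exceeds $1/2$, the bound is trivial.

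For a Zipf law, take $H$ to be the $\lceil\sqrt d\rceil$ most likely items. Then $p(H)\to1$, so $V(p)\to v(1)$. Put $N=n/\ln d$, $\eta=\max\{d^{-1/2},N^{-1/2}\}$ and $K=\min\{d,\lceil N^{1/8}\rceil\}$. All error terms in Theorems 3 and 4(1) tend to zero. ∎

#### 5.3.2 The impact of skewness on the accuracy

For $\varphi\in\mathbb R^d$, let $\bar\varphi$ and $\mathrm{sd}(\varphi)$ be its mean and standard deviation under the uniform distribution. Define
$$D(p)=\max_{\varphi\in[0,1]^d}\Big(\langle p,\varphi\rangle-\bar\varphi-\sqrt{V_0}\,\mathrm{sd}(\varphi)\Big)\ge0.$$
By Cauchy–Schwarz, $\langle p,\varphi\rangle-\bar\varphi\le\sqrt{d\|p\|_2^2-1}\;\mathrm{sd}(\varphi)$, with equality at $\varphi=p$. So $D(p)>0$ exactly when $d\|p\|_2^2>1+V_0=\coth^2(\epsilon/2)$.

**Theorem 6.** There is $c>0$, depending only on $\epsilon$, such that
$$\frac1{1+2\lambda^2D(p)}\le\frac{V(p)}{V_0}\le1-\frac c2D(p)^2.$$
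In particular, $V(p)<V_0$ if and only if $d\|p\|_2^2>\coth^2(\epsilon/2)$.

*Proof.* Write $D=D(p)$. For the lower bound, take any design, and put $\nu_t=\mu_tA_t(p)$ and $L_{t,x}=a_{t,x}/A_t(p)$. Then $\sum_t\nu_t=\sum_t\nu_t\bar L_t=1$. By (3),
$$\frac{V_0}d\sum_xI_x\le\sum_t\nu_t\big(\bar L_t^2-V_0\,\mathrm{sd}(L_t)^2\big)=1+\sum_t\nu_t\big((1-\bar L_t)^2-V_0\,\mathrm{sd}(L_t)^2\big).$$
We have $\langle p,L_t\rangle=1$. Applying the definition of $D$ to $L_t/\lambda$ and to $1-L_t/\lambda$ gives
$$|1-\bar L_t|\le\sqrt{V_0}\,\mathrm{sd}(L_t)+\lambda D.$$
Also $|1-\bar L_t|\le\lambda$. Since $u^2-w^2\le2u(u-w)$, each bracket in the last sum is at most $2\lambda^2D$. Convexity of $1/z$ gives the lower bound.

For the upper bound, assume $D>0$ and take a maximizer $\varphi$. Put
$$y_x=\varphi_x-\bar\varphi,\qquad\sigma=\mathrm{sd}(\varphi),\qquad\delta=\langle p,y\rangle=\sqrt{V_0}\,\sigma+D\le1.$$
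For $0<r\le(\lambda-1)/(4\lambda)$, define two layers by
$$L^\pm_x=1\pm r(y_x-\delta),\qquad u_\pm=(1\mp r\delta)\frac{\lambda+1}{2\lambda},\qquad a_{\pm,x}=\frac{L_x^\pm}{u_\pm},\qquad\mu_\pm=\frac{u_\pm}2.$$
The quantities
$$L_x^\pm-u_\pm=(1\mp r\delta)\frac{\lambda-1}{2\lambda}\pm ry_x,\qquad\lambda u_\pm-L_x^\pm=(1\mp r\delta)\frac{\lambda-1}2\mp ry_x$$
are nonnegative, and $L_x^++L_x^-=2$. So this is a design. Since $A_\pm(p)=1/u_\pm$,
$$V_0I_x=\frac{V_0}2\sum_\pm(L_x^\pm-u_\pm)(\lambda u_\pm-L_x^\pm)=1+r^2q_x,\qquad q_x=\delta^2-2\delta y_x-V_0y_x^2.$$

The mean of $q$ is $\delta^2-V_0\sigma^2\ge D\delta$. Its root mean square is at most $\delta^2+2\delta\sigma+V_0\sigma\le R\delta$, where $R=2+\sqrt{V_0}$. Also $q_x\ge-R^2$. Choose
$$c=\min\Big\{\frac1{4R^2},\Big(\frac{\lambda-1}{4\lambda}\Big)^2\Big\},\qquad r^2=\frac{cD}\delta\le c.$$
The inequality $1/(1+z)\le1-z+2z^2$, valid for $z\ge-1/2$, now gives
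$$\frac{V(p)}{V_0}\le1-cD^2+2c^2R^2D^2\le1-\frac c2D^2.\qquad∎$$

For example, let $p$ be uniform on a fraction $\gamma$ of the domain. Learning helps exactly when $\gamma<\tanh^2(\epsilon/2)$. At $\epsilon=1$ this threshold is about $0.21$. A correct prediction that three quarters of the domain is unused then leaves the leading constant of unbiased estimation unchanged.

#### 5.3.3 The impact of privacy budget $\epsilon$ on the accuracy

Let $\mathrm{BC}(p)=\sum_x\sqrt{p_x/d}$ be the Bhattacharyya coefficient between $p$ and the uniform distribution.

**Theorem 7.** For every $p$ and every $\lambda\ge16$,
$$\frac{(1+\mathrm{BC}(p))^2}{\lambda-1}\le V(p)\le\frac{\big(1+\mathrm{BC}(p)+6/\lfloor\lambda^{1/4}\rfloor\big)^2}{\lambda-1-\lambda^{3/4}}.$$
Hence $V(p)/V_0=\frac14(1+\mathrm{BC}(p))^2+O(e^{-\epsilon/4})$, uniformly in $p$ and $d$.

*Proof.* For the lower bound, take a design with $V(W,p)<\infty$, and put $\kappa=1-\sum_t\mu_t>0$. For each $x$, the numbers $\mu_t(a_{t,x}-1)/\kappa$ form a distribution on the layers. Write $\mathbb E_x$ for its expectation, and put $u_x=\mathbb E_x[1/A_t(p)]$. Then $I_x\le(\lambda-1)\kappa u_x$.

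If $p_x>0$, this distribution is supported on layers with $A_t>1$, so $u_x<1$. In sums weighted by $p_x$ we keep only such $x$. The identity $\sum_xp_x(a_{t,x}-1)=A_t-1$ and the convexity of $u/(1-u)$ give
$$1-\kappa\ge\sum_{t:A_t>1}\mu_t=\kappa\sum_xp_x\,\mathbb E_x\frac1{A_t-1}\ge\kappa\sum_x\frac{p_xu_x}{1-u_x}.$$
Therefore, by Cauchy–Schwarz,
$$(\lambda-1)V(W,p)\ge\Big(1+\sum_x\frac{1-u_x}{d\,u_x}\Big)\Big(1+\sum_x\frac{p_xu_x}{1-u_x}\Big)\ge(1+\mathrm{BC}(p))^2.$$

For the upper bound, let $N=\lfloor\lambda^{1/4}\rfloor$. Write $(\sqrt{p_x},\sqrt{1/d})=r_x(\sin\vartheta_x,\cos\vartheta_x)$, so that $\sum_xr_x^2=2$. Cut $[0,\pi/2]$ into $N$ equal intervals, and put $x$ in class $t$ if $\vartheta_x$ lies in interval $t$. Let $P_t$ and $U_t$ be the masses of class $t$ under $p$ and under the uniform distribution.

For a nonempty class, $\sqrt{P_tU_t}=(P_t+U_t)\sin\vartheta\cos\vartheta$ for some $\vartheta$ in its interval. The function $\sin\vartheta\cos\vartheta$ is 1-Lipschitz, so $\sum_t\sqrt{P_tU_t}\le\mathrm{BC}(p)+\pi/N$. Put
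$$\gamma_t=\sqrt{(P_t+N^{-3})(U_t+N^{-3})},\qquad\Gamma=\sum_t\gamma_t.$$
Since $\gamma_t\le\sqrt{P_tU_t}+\sqrt{(P_t+U_t)N^{-3}}+N^{-3}$, we get $\Gamma\le\mathrm{BC}(p)+6/N$.

Give layer $t$ the weight $\gamma_t/(1+\Gamma)$. Its level is $1+1/\gamma_t$ on class $t$ and $1$ elsewhere. This is a design, because $1/\gamma_t\le\lambda^{3/4}<\lambda-1$ and $\sum_t\mu_ta_{t,x}=(\Gamma+1)/(1+\Gamma)$. For $x$ in class $t$,
$$\frac1{I_x}=\frac{(1+\Gamma)(1+P_t/\gamma_t)}{\lambda-1-1/\gamma_t}.$$
Averaging over $x$ and using $P_tU_t\le\gamma_t^2$ gives $V(p)\le(1+\Gamma)^2/(\lambda-1-\lambda^{3/4})$. ∎

#### 5.3.4 The impact of the first phase on the accuracy

In a *one-round* protocol, each report depends only on the client's item, its private coins and the public coins.

**Theorem 8.** For every unbiased one-round $\epsilon$-LDP protocol and every $p$, some relabeling $p'$ of $p$ has
$$\frac{\mathrm{MSE}(p')}n\ge\frac{(1-1/d)^2\,V_0}{1+\lambda\|p\|_2^2}-\frac1d.$$

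*Proof.* In the induced design, merge the layers $(i,\tau)$ that agree on $i$, on the public coins and on the report of client $i$. They have the same levels, so merging does not change $I_{[d]}$. The other reports sum out, so the merged design does not depend on the data distribution.

Let $p'$ be a uniformly random relabeling of $p$. In a fixed layer, $A=A_t(p')$ has mean $\bar a=\bar a_{t,[d]}$. Samples drawn without replacement have nonpositive covariance, so (3) gives $\operatorname{Var}A\le\|p\|_2^2B(\bar a)$. Since $A\ge1$ and $B(\bar a)\le\lambda\bar a$,
$$\mathbb E\frac{\bar a}A=1+\mathbb E\frac{(A-\bar a)^2}{\bar aA}\le1+\lambda\|p\|_2^2.$$
Using $B(\bar a)\le\bar a^2/V_0$ and $\sum_t\mu_t\bar a_{t,[d]}=1$, we obtain $\mathbb EI_{[d]}\le(1+\lambda\|p\|_2^2)/V_0$. Apply (9) with $G=[d]$, and average over $p'$ using Jensen's inequality. ∎

For instance, let $p$ be uniform on an unknown set of $\lceil\sqrt d\rceil$ items. One round cannot beat $V_0-o(1)$. With enough clients, two phases reach $v(1)+o(1)$.

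### 5.4 Summary of optimality results

- Two layers, with the heavy items as dummies in both, are optimal for estimating the light items.
- Two phases attain the optimal leading constant for every distribution, and one round does not suffice in general.
- Learning gives no gain up to a sharp skewness threshold, and less than a factor of four above it.

## 6. Conclusion

A frequency model can reduce the privacy noise of a sketch as well as its collisions. We found the optimal dummy and its variance in closed form. We also determined which distributions benefit from learning, and how much they gain when the budget is large.

The results have three limits. First, they concern the leading constant for fixed $\epsilon$ and large $d$, and we have run no experiments. Second, the lower bound for biased estimators is asymptotic in $n$; with fewer clients, thresholding can trade bias for a smaller error. Third, Theorem 3 uses enough rows to make collisions negligible and does not optimize memory. The best constant under a fixed memory budget remains open.
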